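# Sharp Bounds on the Gap of Multi-sample Semi-implicit Objectives for Variational Bayesian Phylogenetic Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-implicit branch length models make variational Bayesian phylogenetic inference more flexible, but their densities are intractable. They are trained with a surrogate objective that uses $K$ particles and $J$ extra samples per particle. Xie, Matsen, Suchard and Zhang (2024) showed that this surrogate increases to the multi-sample lower bound as $J\to\infty$, leaving the size of the gap open. In this work, we determine the gap within $0.574$ nats for all $K$ and $J$, without moment assumptions on the inner weights. Up to this error, it equals the gap of an explicit bound in which rejection sampling replaces the extra samples. Our constant is optimal for every $K$ and $J$, and no unbiased estimator based on the same weights can gain more than this constant on any model. We deduce a necessary and sufficient condition for the gap to vanish along arbitrary sequences of models, and the exact trade-off between $K$ and $J$ for many independent, identically distributed edges. We also show that recombining samples across edges always gives a bound at least as tight, and can reduce an exponential sample requirement to a linear one.

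## 1 Introduction

Variational Bayesian phylogenetic inference (VBPI) approximates the posterior over tree topologies and branch lengths by maximizing a $K$-sample lower bound on the log marginal likelihood (Burda et al., 2016; Zhang and Matsen, 2019). To enrich the branch length model, Xie et al. (2024) proposed VBPI-SIBranch, which attaches a hidden variable to each edge. Its marginal density is estimated with $J$ extra samples, following semi-implicit and importance weighted hierarchical variational inference (Yin and Zhou, 2018; Sobolev and Vetrov, 2019). Their Theorems 2 and 3 state that the resulting objective satisfies

$$
L_w^{K,J}\le L_w^{K,J+1}\le L^K,\qquad \lim_{J\to\infty}L_w^{K,J}=L^K, \tag{1}
$$

where $L^K$ is the bound computed with the exact density.

Existing quantitative results do not determine the gap in (1) when the model and both sample sizes vary. Sobolev and Vetrov (2019) expand the single-particle bias in powers of $1/J$ under moment assumptions. Plummer (2025) controls it under uniform moment and stability assumptions. Lew et al. (2022) give exact identities for nested bounds, in terms of divergences on the space of all auxiliary samples. For a single level of sampling, much more is known about sample sizes (Chatterjee and Diaconis, 2018; Block and Polyanskiy, 2023) and optimal rejection rules (Verine et al., 2024). Recent work compares importance resampling with other selection rules through the law of the selected sample (Kurennoy et al., 2026; Shin et al., 2026). The gap in (1) also includes the noise of the unselected samples, and it couples $K$ particles inside one logarithm.

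In this work, we compare $L_w^{K,J}$ with an explicit bound $L_r^{K,J+1}\le L^K$ that involves no extra samples. Our main result is

$$
0\le L_r^{K,J+1}-L_w^{K,J}\le \mathbb E\log\bigl(1+\mathrm{Poisson}(1)\bigr)=0.5734\ldots
$$

The constant is optimal, and it depends on neither the model, the number of taxa nor the sample sizes. This uniformity lets us study regimes that the limit in (1) does not reach.

Section 2 fixes the notation. Section 3 states the main theorem and its consequences, Section 4 works out two examples, and Section 5 discusses limitations. The longer proofs are in the appendices.

## 2 Background

### 2.1 Semi-implicit Lower Bounds for VBPI

Let $\mathbf Y$ be the sequences of $N$ taxa, and let $x=(\tau,\mathbf q)$ be a topology with its branch lengths. A *model* consists of a target $P(x,\mathbf Y)$, a variational density $Q(x,z)$ with hidden variable $z$, and a reverse density $R_x(z)=R(z|x)$. We allow $x$ and $z$ to range over general standard Borel spaces. Put

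$$
\pi_x(z)=Q(z|x),\qquad w(x)=\frac{P(x,\mathbf Y)}{Q(x)},\qquad U(x,z)=\frac{\pi_x(z)}{R_x(z)},\qquad n=J+1 .
$$

A *particle* consists of $(x,z^0)\sim Q$ and conditionally independent draws $z^1,\dots,z^J\sim R_x$. Define

$$
\bar U_n=\frac1n\sum_{j=0}^J U(x,z^j),\qquad V_n=1/\bar U_n .
$$

With $k$ indexing independent particles, the *multi-sample lower bound* and the *multi-sample importance weighted lower bound* (MIWLB) are

$$
L^K=\mathbb E\log\Bigl(\frac1K\sum_{k=1}^K w_k\Bigr),\qquad
L_w^{K,J}=\mathbb E\log\Bigl(\frac1K\sum_{k=1}^K w_kV_{n,k}\Bigr).
$$

The intractable $Q(x)$ cancels in $wV_n$. The choice $R_x(z)=Q(z|\tau)$ gives the multi-sample semi-implicit lower bound (MSILB), so our results cover both objectives of Xie et al. (2024).

Throughout, all densities are positive and finite, and $L^K$ is finite. We write $a_k=w_k/\sum_l w_l$ for the normalized outer weights.

### 2.2 Budgeted Rejection Sampling

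For a real budget $m>1$, the function $c\mapsto\int\min\{mR_x,c\pi_x\}$ is continuous and nondecreasing. It is at most $c$ and tends to $m$ as $c\to\infty$. Let $c_m(x)\ge1$ be the smallest $c$ at which it equals one, and set

$$
R_x^{(m)}=\min\{mR_x,\;c_m(x)\pi_x\}.
$$

For $m=1$, set $c_1=\infty$ and $R_x^{(1)}=R_x$. The level $c_m(x)$ is nonincreasing in $m$ and tends to $1$.

The density $R_x^{(m)}$ is the output of a rejection sampler that uses $m$ proposals from $R_x$ on average. The acceptance rule appears in Grover et al. (2018). Verine et al. (2024) showed, on finite spaces, that it minimizes every $f$-divergence to the target at this budget.

## 3 Methodology

We first compare the MIWLB with the bound obtained from $R_x^{(m)}$. We then use this comparison to decide when the MIWLB is tight and how far it can be improved.

### 3.1 Multi-sample Rejection Lower Bound

**Definition 1.** For $m\ge1$, the *multi-sample rejection lower bound* (MRLB) is

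$$
L_r^{K,m}=\mathbb E\log\Bigl(\frac1K\sum_{k=1}^K w_kW_{m,k}\Bigr),\qquad
W_m=\frac{R_x^{(m)}(z^0)}{\pi_x(z^0)}=\min\Bigl\{\frac m{U(x,z^0)},\,c_m(x)\Bigr\}.
$$

Thus the MRLB is the MIWLB with $J=0$ and reverse model $R_x^{(m)}$. Let $B_{J,m}\sim\mathrm{Binomial}(J,1/m)$, and define

$$
\gamma_J=\mathbb E\log(1+B_{J,J+1}),\qquad
\gamma_\infty=e^{-1}\sum_{r\ge0}\frac{\log(1+r)}{r!}=0.5734\ldots
$$

**Theorem 1 (Two-sided bound).** *The MRLB is nondecreasing in $m$. For every model and all $K\ge1$, $J\ge0$ and $m\ge1$,*

$$
L_r^{K,m}-\mathbb E\log\frac{m(1+B_{J,m})}{J+1}\;\le\;L_w^{K,J}\;\le\;L_r^{K,J+1}\;\le\;L^K. \tag{2}
$$

*In particular,*

$$
0\le L_r^{K,J+1}-L_w^{K,J}\le\gamma_J\le\gamma_\infty, \tag{3}
$$

*and for every $\varepsilon>0$,*

$$
L_w^{K,J}\ge L_r^{K,1+\varepsilon J}-\log(1+\varepsilon). \tag{4}
$$

*For each $K$ and $J$, the supremum of $L_r^{K,J+1}-L_w^{K,J}$ over models with finite bounds equals $\gamma_J$.*

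Here (3) includes the statement that if either bound is $-\infty$, then so is the other. Up to $\gamma_J$ nats, the whole effect of the extra samples is to multiply each factor $1/U$ by $J+1$ and clip it at the level that restores mean one.

### 3.2 A Criterion for Asymptotic Tightness

The limit in (1) keeps the model and $K$ fixed. The MRLB gives an exact criterion when everything may change.

**Theorem 2 (Tightness).** *Along any sequence of models and sample sizes $(K,J)$,*

$$
L^K-L_w^{K,J}\to0
\quad\Longleftrightarrow\quad
L^K-L_r^{K,1+\varepsilon J}\to0\ \text{ for every }\varepsilon\in(0,1).
$$

*For a fixed model and fixed $K$, we have $\lim_{J\to\infty}L_w^{K,J}=L^K$ if and only if $L_w^{K,0}>-\infty$.*

The last condition is implicit in (1). It fails, for example, when $K=1$ and $\mathbb E\,\mathrm{KL}(\pi_x\|R_x)=\infty$.

### 3.3 Optimality among Weight-based Estimators

The MIWLB estimates $1/Q(x)$ by $n/\sum_jt_j$, where $t_j=Q(x,z^j)/R_x(z^j)$. One may hope to do much better with another function of these weights.

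**Definition 2.** A *weight-based unbiased estimator* is a measurable function $T:(0,\infty)^n\to[0,\infty)$, which may also depend on $x$, such that

$$
\int t_0\,T(t_0,\dots,t_J)\,d\mu^{\otimes n}=1
$$

for every finitely supported probability measure $\mu$ on $(0,\infty)$. Its objective is

$$
L_T^{K,J}=\mathbb E\log\Bigl(\frac1K\sum_{k=1}^KP(x^k,\mathbf Y)\,T(t_0^k,\dots,t_J^k)\Bigr).
$$

The integral condition says that $T$ is unbiased for $1/Q(x)$ when the weights have law $\mu$ under $R_x$.

**Theorem 3 (Optimality).** *For every weight-based unbiased estimator, every model and all $K,J$,*

$$
L_T^{K,J}\le L_r^{K,J+1}\le L_w^{K,J}+\gamma_J .
$$

*Moreover, for every such estimator, the supremum of $L_r^{K,J+1}-L_T^{K,J}$ over models with finite MRLB is at least $\gamma_J$.*

The MIWLB is therefore within $\gamma_J$ of the best such estimator on each individual model. It also has the smallest possible worst-case distance to the MRLB. All of these estimators face the following obstruction.

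**Proposition 1.** *Let $b(x)=\int\sqrt{\pi_xR_x}$. For every target and every weight-based unbiased estimator,*

$$
L^K-L_T^{K,J}\ge-\log\mathbb E_Q[b(x)^2]-\log\bigl(K(J+1)\bigr).
$$

*Proof.* We have $W_n\le n/U$ and $\mathbb E[U(x,z^0)^{-1/2}|x]=b(x)$. Subadditivity of the square root and the Cauchy–Schwarz inequality give

$$
\mathbb E\Bigl[\Bigl(\sum_ka_kW_{n,k}\Bigr)^{1/2}\Big|\,x^{1:K}\Bigr]\le\sqrt n\sum_k\sqrt{a_k}\,b(x^k)\le\Bigl(n\sum_kb(x^k)^2\Bigr)^{1/2}.
$$

By Jensen's inequality, $L_r^{K,n}-L^K\le\log(nK\,\mathbb E_Q[b^2])$. Now apply Theorem 3. ∎

### 3.4 The Trade-off between Particles and Extra Samples

Consider a fixed topology with $d$ edges. Suppose the branch length posterior, the variational density and the reverse model are the $d$-fold products of one-edge densities $p(q)$, $Q(q,z)$ and $R(z|q)$. Assume that $\log(p(q)/Q(q))$ and $\log(Q(z|q)/R(z|q))$ are $Q$-integrable. For a one-edge law $\nu$ of $(q,z)$, let $\nu_q$ be its $q$-marginal, and define

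$$
\mathcal E(\kappa,\rho)=\inf_{\nu:\ \mathrm{KL}(\nu\|Q)\le\kappa}\ \max\bigl\{\mathrm{KL}(\nu_q\|p),\ \mathrm{KL}(\nu\|pR)-\rho\bigr\}.
$$

**Theorem 4 (Exact gap per edge).** *Suppose that $d\to\infty$, $d^{-1}\log K\to\kappa\in(0,\infty)$ and $d^{-1}\log(J+1)\to\rho\in[0,\infty)$. Then*

$$
\frac1d\bigl(\log P(\mathbf Y)-L_w^{K,J}\bigr)\to\mathcal E(\kappa,\rho).
$$

The two sample sizes play different roles. Particles let the estimator explore a KL ball of radius $\kappa$ around $Q$, while extra samples remove up to $\rho$ nats per edge of reverse model error. By Theorem 3, no weight-based unbiased estimator has a smaller limiting gap per edge.

### 3.5 Multi-sample Edgewise Lower Bound

To escape Proposition 1, an unbiased estimator must use more than the joint weights. Suppose $z=(z_e)_e$ has $d$ blocks and $R_x=\prod_eR_{x,e}$. We place no independence assumption on $\pi_x$. Average over all recombinations of the sampled blocks:

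$$
\bar U_n^\times=n^{-d}\sum_{(j_e)\in\{0,\dots,J\}^d}U\bigl(x,(z_e^{j_e})_e\bigr),\qquad
L_\times^{K,J}=\mathbb E\log\Bigl(\frac1K\sum_{k=1}^K\frac{w_k}{\bar U^\times_{n,k}}\Bigr).
$$

Recombination is the idea behind tensor Monte Carlo and product-form estimators (Aitchison, 2019; Kuntz et al., 2022). Molchanova et al. (2019) used it to tighten the single-particle bound for structured semi-implicit models. The next theorem covers all $K$ and bounds the gap under arbitrary dependence between blocks.

**Theorem 5 (Edgewise bound).** *For all $K$ and $J$, we have $L_w^{K,J}\le L_\times^{K,J}\le L_\times^{K,J+1}\le L^K$. Moreover,*

$$
L^K-L_\times^{K,J}\le\mathbb E\sum_{k=1}^Ka_k\sum_e\log\Bigl(1+\frac{\chi_e^2(x^k,z_{-e}^{k,0})}{J+1}\Bigr),
$$

*where $\chi_e^2(x,z_{-e})=\int\pi_x(z_e|z_{-e})^2/R_{x,e}(z_e)\,dz_e-1$.*

## 4 Examples

### 4.1 The VBPI-SIBranch Architecture

In the architecture of Xie et al. (2024), the pairs $(q_e,z_e)$ on the $2N-3$ edges are independent given $\tau$, and the reverse model for $z_e$ depends only on $(\tau,q_e)$. Hence $b(x)=\prod_eb_e(\tau,q_e)$, where $b_e$ is the corresponding one-edge integral. If $\mathbb E[b_e^2|\tau]\le e^{-\lambda}$ for all edges and topologies, Proposition 1 gives

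$$
L^K-L_w^{K,J}\ge\lambda(2N-3)-\log\bigl(K(J+1)\bigr).
$$

For fixed $\lambda>0$, a bounded gap thus requires a number of samples exponential in $N$. If $\chi_e^2\le C$ on all edges, Theorem 5 instead gives

$$
L^K-L_\times^{K,J}\le\frac{C(2N-3)}{J+1}.
$$

The edgewise bound needs no additional network evaluations here, since

$$
Q(x)\bar U_n^\times=Q(\tau)\prod_e\frac1{J+1}\sum_{j=0}^J\frac{Q(q_e,z_e^j|\tau)}{R(z_e^j|\tau,q_e)} .
$$

### 4.2 A Gaussian Reverse Model

In Theorem 4, let $p(q)=Q(q)$, so that $L^K=\log P(\mathbf Y)$. Let $Q(z|q)=\mathcal N(\mu(q),I)$, $R(z|q)=\mathcal N(\mu(q)+\delta,I)$ and $D=\|\delta\|^2/2>0$. Then

$$
\mathcal E(\kappa,\rho)=\bigl((\sqrt D-\sqrt\kappa)_+^2-\rho\bigr)_+ .
$$

To see this, take a feasible $\nu$ and put $A=\mathrm{KL}(\nu\|\nu_qQ(z|q))\le\kappa$. A law at KL divergence $A$ from a standard Gaussian has mean of norm at most $\sqrt{2A}$. Applying this conditionally on $q$ and averaging gives

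$$
\mathrm{KL}(\nu\|\nu_qR)=A+D-\langle\delta,\mathbb E_\nu[z-\mu(q)]\rangle\ge(\sqrt D-\sqrt A)^2 .
$$

This proves the lower bound on $\mathcal E$. It is attained by $\nu=p(q)\,\mathcal N(\mu(q)+s\delta,I)$ with $s=\min\{1,\sqrt{\kappa/D}\}$.

The gap is therefore $o(d)$ exactly when $\sqrt\kappa+\sqrt\rho\ge\sqrt D$. The cheapest such choice is $\kappa=\rho=D/4$, with $K(J+1)=e^{dD/2+o(d)}$. This is the square root of the cost $e^{dD+o(d)}$ required when $J$ is bounded.

## 5 Conclusion

We showed that the MSILB and the MIWLB agree with an explicit rejection sampling bound up to an optimal universal constant. The comparison characterizes when they are tight, limits what other unbiased estimators can gain from the same weights, and gives the exact trade-off between the two sample sizes in product models.

**Limitations.** The MRLB is a tool for analysis, since $c_m(x)$ is generally intractable. Sharpness of $\gamma_J$ is proved over all hierarchical models, rather than for a particular substitution model. Our results concern objective values, and we have not studied gradient variance or run experiments.

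## Appendix A: Comparison of Random Factors

We reduce comparisons of $K$-particle bounds to a single particle. Stochastic orders were used for a similar purpose by Mattei and Frellsen (2022).

A *factor* is a nonnegative function $F$ of a particle, and possibly of independent randomness, with $\mathbb E[F|x]\le1$. Put

$$
\mathcal L(F)=L^K+\mathbb E\log\sum_ka_kF_k\in[-\infty,L^K].
$$

The upper limit follows from Jensen's inequality. For $s>0$, let $f_s(v)=\log(1+sv)$. Write $F\preceq G$ if $\mathbb E[f_s(F)|x]\le\mathbb E[f_s(G)|x]$ for all $s$ and $x$.

**Lemma 1.** *If $F\preceq G$, then $\mathcal L(F)\le\mathcal L(G)$. The same comparison holds conditionally on $x^{1:K}$.*

*Proof.* Condition on $x^{1:K}$ and fix $t>0$. As a function of $F_k$, the quantity $\log(t+\sum_la_lF_l)$ is a constant plus $f_s(F_k)$, where the constant and $s$ depend only on the other particles. Replacing $F_k$ by $G_k$, one index at a time, therefore cannot decrease its expectation. Let $t\downarrow0$ by monotone convergence, and then average over $x^{1:K}$. ∎

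**Lemma 2.** *If a factor satisfies $\mathbb E[F|x,z^0]\le m/U(x,z^0)$, then $F\preceq W_m$.*

*Proof.* Condition on $x$, and write $f=f_s$, $W=W_m$ and $c=c_m(x)$, with $f'(\infty)=0$. Since $f$ is concave and $\mathbb EW=1$,

$$
\mathbb Ef(F)-\mathbb Ef(W)\le\mathbb E\bigl[(f'(W)-f'(c))(F-W)\bigr]+f'(c)(\mathbb EF-1).
$$

The last term is nonpositive. The coefficient $f'(W)-f'(c)$ is a bounded nonnegative function of $z^0$, and it vanishes unless $W=m/U$. Conditioning on $z^0$ shows that the first term is nonpositive too. ∎

For fixed $x$, let $\mathbb E_R$ denote expectation when all of $z^0,\dots,z^J$ are independent draws from $R_x$. Their actual law has density $U(x,z^0)$ with respect to this product law. Symmetrizing gives, for nonnegative $f$,

$$
\mathbb E[f(V_n)|x]=\mathbb E_R\bigl[\bar U_nf(1/\bar U_n)\bigr]. \tag{5}
$$

In particular, $\mathbb E[V_n|x]=1$. Also $\mathbb E[f_s(V_n)|x]=\mathbb E_R\psi_s(\bar U_n)$, where

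$$
\psi_s(u)=u\log(1+s/u),\qquad\psi_s(0)=0,
$$

is bounded and concave. Since $\bar U_{n+1}$ is the average of its leave-one-out means, Jensen's inequality gives $V_n\preceq V_{n+1}$. This recovers the monotonicity in (1).

## Appendix B: Theoretical Results

### B.1 Proof of Theorem 1

**Step 1.** We have $V_n\le n/U(x,z^0)$, and $W_m\le m'/U(x,z^0)$ whenever $m\le m'$. Lemmas 1 and 2 give $L_w^{K,J}\le L_r^{K,n}\le L^K$ and monotonicity in $m$.

**Step 2.** Let $\eta=n/(m(1+B_{J,m}))$ be independent of the particle. We show that

$$
\eta W_m\preceq V_n. \tag{6}
$$

The proof thins the samples by rejection. Calibrating a thinning to retain one sample on average is familiar from correlation gap arguments (Yan, 2011).

Fix $x$ and suppress it. Put $W(z)=R^{(m)}(z)/\pi(z)$ and $\alpha(z)=R^{(m)}(z)/(mR(z))\in(0,1]$. Under $\mathbb E_R$, accept each $z^j$ independently with probability $\alpha(z^j)$, and let $I_j$ indicate acceptance. Then $M=\sum_jI_j$ is $\mathrm{Binomial}(n,1/m)$. Given the indicators, the accepted samples have density $R^{(m)}=W\pi$. Define

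$$
\tilde U=\frac1n\sum_{j=0}^J\frac{I_jU(z^j)}{\alpha(z^j)}=\frac mn\sum_{j:I_j=1}\frac1{W(z^j)} .
$$

Since $\mathbb E_R[\tilde U|z^{0:J}]=\bar U_n$, equation (5) and Jensen's inequality give $\mathbb Ef_s(V_n)\ge\mathbb E_R\psi_s(\tilde U)$.

On $\{M=0\}$ we have $\psi_s(\tilde U)=0$. On $\{M=r\}$ with $r\ge1$, concavity gives

$$
\psi_s(\tilde U)\ge\frac1r\sum_{j:I_j=1}\psi_s\Bigl(\frac{mr}{nW(z^j)}\Bigr).
$$

The conditional expectation of the right side is

$$
\int W\pi\,\frac{mr}{nW}\,f_s\Bigl(\frac{nW}{mr}\Bigr)=\frac{mr}n\,\mathbb Ef_s\Bigl(\frac{nW_m}{mr}\Bigr).
$$

Finally, $(mr/n)\,\mathbb P(M=r)=\mathbb P(1+B_{J,m}=r)$. Summing over $r$ yields $\mathbb Ef_s(V_n)\ge\mathbb Ef_s(\eta W_m)$. The same identity gives $\mathbb E\eta=\mathbb P(M\ge1)\le1$, so $\eta W_m$ is a factor. This proves (6).

**Step 3.** Put $p_k=a_kW_{m,k}/\sum_la_lW_{m,l}$. By concavity,

$$
\log\sum_ka_k\eta_kW_{m,k}\ge\log\sum_ka_kW_{m,k}+\sum_kp_k\log\eta_k .
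$$

The $\eta_k$ are independent of the $p_k$. By (6) and Lemma 1, $L_w^{K,J}\ge L_r^{K,m}+\mathbb E\log\eta$, which completes (2).

Jensen's inequality gives $-\mathbb E\log\eta\le\log((m+J)/n)$. Taking $m=1+\varepsilon J$ proves (4).

For $m=n$, we have $-\mathbb E\log\eta=\gamma_J=\mathbb E[M\log M]$. A convex function $g$ satisfies $g(r)\ge g(0)+r(g(1)-g(0))$ on the nonnegative integers. Replacing each Bernoulli summand of $M$ by an independent Poisson variable of the same mean therefore cannot decrease $\mathbb E[M\log M]$. With $\Pi\sim\mathrm{Poisson}(1)$, we get

$$
\gamma_J\le\mathbb E[\Pi\log\Pi]=\mathbb E\log(1+\Pi)=\gamma_\infty .
$$

This proves (3). Sharpness follows from the construction in Step 3 of Appendix B.3, applied to $T=n/\sum_jt_j$. ∎

### B.2 Proof of Theorem 2

The implication from right to left follows from (4). For the converse, put $\Delta_n=L^K-L_w^{K,n-1}$. We first prove

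$$
\Delta_n\lesssim\Delta_{2n}+\sqrt{\Delta_{2n}}, \tag{7}
$$

where $\lesssim$ and $\asymp$ hide only absolute constants. By Jensen's inequality, it suffices to prove (7) conditionally on $x^{1:K}$. We condition on it in Steps 1 and 2.

**Step 1.** Let $h(y)=y^2/(1+|y|)$ and $S_n=\sum_ka_kV_{n,k}$. For $0<a\le1$, define

$$
g_{n,k}(a)=\mathbb E\frac1{1+aV_{n,k}}-\frac1{1+a}
=\mathbb E\frac{a^2(V_{n,k}-1)^2}{(1+a)^2(1+aV_{n,k})}
\asymp\mathbb Eh\bigl(a(V_{n,k}-1)\bigr). \tag{8}
$$

The second equality uses $\mathbb EV_{n,k}=1$.

The variables $y_k=a_k(V_{n,k}-1)$ are independent and centered. Each of them, and their sum, is at least $-1$. On $[-1,\infty)$ we have $e^{-y}-1+y\asymp h(y)$. Hence $\beta_k:=\mathbb Ee^{-y_k}-1\asymp g_{n,k}(a_k)$, and

$$
\mathbb Eh(S_n-1)\asymp\mathbb Ee^{1-S_n}-1=\prod_k(1+\beta_k)-1 .
$$

The last expression is at most $e-1$, and it lies between $\sum_k\beta_k$ and $\exp(\sum_k\beta_k)-1$. Therefore

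$$
\mathbb Eh(S_n-1)\asymp\sum_kg_{n,k}(a_k). \tag{9}
$$

**Step 2.** Suppress $k$ and let $\ell_n(v)=\mathbb E_Re^{-v\bar U_n}\ge e^{-v}$. By (5),

$$
g_n(a)=a^2\Bigl(\mathbb E_R\frac1{\bar U_n+a}-\frac1{1+a}\Bigr)=a^2\int_0^\infty e^{-av}\bigl(\ell_n(v)-e^{-v}\bigr)\,dv .
$$

Independence gives $\ell_n(v)^2=\ell_{2n}(2v)$, so $(\ell_n(v)-e^{-v})^2\le\ell_{2n}(2v)-e^{-2v}$. The Cauchy–Schwarz inequality for the density $ae^{-av}$ now yields

$$
g_n(a)^2\le2a\,g_{2n}(a/2)\lesssim a\,g_{2n}(a),
$$

where the last step uses (8). Summing over particles and using $\sum_ka_k=1$ and (9), we obtain

$$
\mathbb Eh(S_n-1)\lesssim\sqrt{\mathbb Eh(S_{2n}-1)} .
$$

Let $\varphi(s)=s-1-\log s$, so that $\Delta_n=\mathbb E\varphi(S_n)$. We have $h(s-1)\lesssim\varphi(s)$ for all $s>0$, and $\varphi(s)\lesssim h(s-1)$ for $s\ge1/4$. The event $\{S_n\ge1/4\}$ thus contributes $\lesssim\sqrt{\Delta_{2n}}$ to $\Delta_n$.

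Couple the two estimators by sharing their first $n$ samples, so that $S_n\ge S_{2n}/2$. On $\{S_n<1/4\}$ we then have $S_{2n}<1/2$ and $\varphi(S_n)\le\varphi(S_{2n}/2)\lesssim\varphi(S_{2n})$. This event contributes $\lesssim\Delta_{2n}$, which proves (7).

**Step 3.** Suppose $\Delta_n\to0$ along the sequence, and fix $\varepsilon\in(0,1)$. Put $n'=\lfloor1+\varepsilon J\rfloor\ge\varepsilon n/2$ and $r=\lceil\log_2(2/\varepsilon)\rceil$. Then $\Delta_{2^rn'}\le\Delta_n\to0$, and $r$ applications of (7) give $\Delta_{n'}\to0$. By Theorem 1,

$$
0\le L^K-L_r^{K,1+\varepsilon J}\le L^K-L_r^{K,n'}\le\Delta_{n'}\to0 .
$$

**Step 4.** Fix the model and $K$. Since $V_n\le nV_1$, if $L_w^{K,0}=-\infty$ then $L_w^{K,J}=-\infty$ for all $J$.

Otherwise, let $\delta_m=-\mathbb E[\log\sum_ka_kW_{m,k}\,|\,x^{1:K}]$. By Lemmas 1 and 2, $0\le\delta_m\le\delta_1$, and $\delta_1$ is integrable because $W_1=V_1$. As $m\to\infty$, we have $W_m\to1$. Since $W_m\ge\min\{W_1,1\}$, for $m\ge2$ we also have

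$$
\min\Bigl\{\min_ka_k,\ \sum_ka_kW_{1,k}\Bigr\}\le\sum_ka_kW_{m,k}\le\max_kc_2(x^k).
$$

Dominated convergence, conditionally on $x^{1:K}$, gives $\delta_m\to0$ almost surely. A second application gives $L_r^{K,m}\to L^K$, and (4) finishes the proof. ∎

### B.3 Proof of Theorem 3

**Step 1.** We use the polynomial argument of Halmos (1946). Fix $t_0,\dots,t_J>0$ and apply Definition 2 to $\mu=\sum_jp_j\delta_{t_j}$. By homogeneity, for all $p_j\ge0$,

$$
\sum_{i_0,\dots,i_J}p_{i_0}\cdots p_{i_J}\,t_{i_0}T(t_{i_0},\dots,t_{i_J})=\Bigl(\sum_jp_j\Bigr)^n .
$$

Let $\bar T$ be the average of $T$ over permutations of its last $J$ arguments. Comparing the coefficients of $p_0\cdots p_J$ gives

$$
\sum_{j=0}^Jt_j\,\bar T(t_j,t_{-j})=n. \tag{10}
$$

**Step 2.** In any model, put $F=Q(x)T$ and $\bar F=Q(x)\bar T$. By (10) and symmetry, both have conditional mean $\mathbb E_R[t_0\bar T]=1$. Exchangeability of $z^{1:J}$ and Jensen's inequality give $F\preceq\bar F$.

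All terms of (10) are nonnegative, so $\bar F\le n/U(x,z^0)$. By Lemmas 1 and 2,

$$
L_T^{K,J}=\mathcal L(F)\le\mathcal L(\bar F)\le L_r^{K,n}.
$$

Together with (3), this proves the first claim.

**Step 3.** The second claim is immediate for $J=0$, so let $J\ge1$. Let $x$ be uniform on $(0,1)$ under $Q$, and let $P(x,\mathbf Y)\propto e^{\beta x}$. Choose $R$ independent of $x$, with a set $A$ of probability $1/n$. For $0<\varepsilon<1$, define $\pi$ by

$$
U=n(1-\varepsilon)\ \text{ on }A,\qquad U=n\varepsilon/J\ \text{ off }A .
$$

Then $\pi(A)=1-\varepsilon$ and $\pi\le nR$. Hence $W_n=1$ and $L_r^{K,n}=L^K$.

Let $B\sim\mathrm{Binomial}(J,1/n)$ count the extra samples in $A$. If $z^0\in A$, then at least $1+B$ terms of (10) equal its first term. Thus $\bar F\le G$, where

$$
G=\frac1{(1-\varepsilon)(1+B)}\ \text{ if }z^0\in A,\qquad G=\frac J\varepsilon\ \text{ otherwise}.
$$

The variable $G$ is independent of $x$ and bounded away from $0$ and $\infty$. As $\beta\to\infty$, the weights $a_k$ concentrate on the particle with the largest $x^k$. Consequently,

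$$
\limsup_{\beta\to\infty}\bigl(L_T^{K,J}-L_r^{K,n}\bigr)\le\mathbb E\log G
=-(1-\varepsilon)\bigl(\gamma_J+\log(1-\varepsilon)\bigr)+\varepsilon\log\frac J\varepsilon .
$$

The right side tends to $-\gamma_J$ as $\varepsilon\downarrow0$. ∎

### B.4 Proof of Theorem 4

**Step 1.** The objective defining $\mathcal E$ is convex in $\nu$ and finite at $\nu=Q$. So $\mathcal E$ is finite and convex in $\kappa\ge0$, and hence continuous at $\kappa>0$. It is also $1$-Lipschitz in $\rho$.

Normalize $P(\mathbf Y)=1$ and put $Z=K^{-1}\sum_kw_kW_{n,k}$. By (3), it suffices to show that $-d^{-1}\mathbb E\log Z\to\mathcal E(\kappa,\rho)$. We have $\mathbb E(\log Z)_+\le\mathbb EZ=1$. Since $W_n\ge\min\{1/U,1\}$,

$$
(-\log Z)_+\le\log K+|\log w(x^1)|+|\log U(x^1,z^{1,0})| .
$$

The last two logarithms are sums of $d$ i.i.d. integrable variables. Thus $d^{-1}\log Z$ is uniformly integrable, and convergence in probability is enough.

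**Step 2.** We bound $Z$ from above. Fix $\varepsilon>0$ and put

$$
E'=\mathcal E(\kappa+2\varepsilon,\rho+\varepsilon),\qquad t=e^{-d(E'-2\varepsilon)},\qquad y=\mathbb E\min\{wW_n,Kt\}.
$$

We claim that $y<te^{-\varepsilon d}$ for all large $d$. Suppose not, and consider the probability density $\mu=Q^{\otimes d}\min\{wW_n,Kt\}/y$. Since $Q^{\otimes d}wW_n=p^{\otimes d}R_x^{(n)}$, the density $\mu$ and its $x$-marginal $\mu_x$ satisfy

$$
\mu\le Ke^{\varepsilon d}Q^{\otimes d},\qquad\mu_x\le p^{\otimes d}/y,\qquad\mu\le n(pR)^{\otimes d}/y .
$$

As in Csiszár (1984), let $\nu$ be the average of the one-edge marginals of $\mu$. The chain rule and convexity give $d\,\mathrm{KL}(\nu\|\lambda)\le\mathrm{KL}(\mu\|\lambda^{\otimes d})$ for every law $\lambda$, and likewise for the branch length marginals. For large $d$, it follows that $\mathrm{KL}(\nu\|Q)\le\kappa+2\varepsilon$ and

$$
\max\{\mathrm{KL}(\nu_q\|p),\ \mathrm{KL}(\nu\|pR)-\rho-\varepsilon\}\le-d^{-1}\log y\le E'-\varepsilon .
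$$

This contradicts the definition of $E'$ and proves the claim. Markov's inequality now gives

$$
\mathbb P(Z\ge t)\le\mathbb P\Bigl(\sum_k\min\{w_kW_{n,k},Kt\}\ge Kt\Bigr)\le y/t\to0 .
$$

**Step 3.** We bound $Z$ from below. Take $\nu$ with finite objective and $\mathrm{KL}(\nu\|Q)<\kappa$. Set

$$
A_1=\mathrm{KL}(\nu_q\|Q_q),\quad A_2=\mathrm{KL}(\nu\|\nu_qQ(z|q)),\quad
B_1=\mathrm{KL}(\nu_q\|p),\quad B_2=\mathrm{KL}(\nu\|\nu_qR).
$$

Then $A_1+A_2<\kappa$, and the objective equals $B_1+(B_2-\rho)_+$. Choose $\varepsilon>0$ with $A_1+A_2+2\varepsilon<\kappa$.

In the rest of this step, densities evaluated at $x$ or $(x,z)$ are $d$-fold products. Let $\mathcal G$ be the set of $x$ for which

$$
0<\nu(x)\le\min\{e^{d(A_1+\varepsilon)}Q(x),\ e^{d(B_1+\varepsilon)}p(x)\}
$$

and for which, with $\nu(\cdot|x)$-probability at least $1/2$,

$$
\nu(z|x)\le\min\{e^{d(A_2+\varepsilon)}\pi_x(z),\ e^{d(B_2+\varepsilon)}R_x(z)\}.
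$$

The law of large numbers and Markov's inequality give $\nu(\mathcal G)\to1$.

Put $m=\max\{n,2e^{d(B_2+\varepsilon)}\}$ and $c=2e^{d(A_2+\varepsilon)}$. On $\mathcal G$ we have $\int\min\{mR_x,c\pi_x\}\ge1$, so $W_m\le c_m(x)\le c$. Therefore

$$
\zeta=\mathbf 1_{\mathcal G}(x)\,\frac{\nu(x)}{Q(x)}\,W_m
$$

has mean $\nu(\mathcal G)\to1$ and is at most $2e^{d(A_1+A_2+2\varepsilon)}=o(K)$. By Chebyshev's inequality, its average $\bar\zeta$ over the $K$ particles tends to $1$ in probability.

Since $c_n\ge c_m$, we have $W_n\ge(n/m)W_m$. Hence $Z\ge e^{-d(B_1+\varepsilon)}(n/m)\bar\zeta$, and

$$
-d^{-1}\log Z\le B_1+(B_2-\rho)_++2\varepsilon+o_{\mathbb P}(1).
$$

Let $\varepsilon\downarrow0$ and optimize over $\nu$. Together with Step 2 and the continuity of $\mathcal E$, this proves convergence in probability. ∎

### B.5 Proof of Theorem 5

**Step 1.** Fix $x$. Under $\mathbb E_R$, the law of the samples is invariant when the $n$ samples of each block are permuted separately. Averaging either $U(x,z^0)$ or $\bar U_n$ over these permutations gives $\bar U_n^\times$.

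The first fact shows that (5) holds with $\bar U_n^\times$ and $V_n^\times=1/\bar U_n^\times$, so $V_n^\times$ is a factor. The second fact and the concavity of $\psi_s$ give $V_n\preceq V_n^\times$. Likewise, averaging $\bar U_n^\times$ over blockwise permutations of $n+1$ samples gives $\bar U_{n+1}^\times$, so $V_n^\times\preceq V_{n+1}^\times$. Lemma 1 proves the chain of inequalities.

**Step 2.** Write $\mathrm{Ent}(H)=\mathbb E_R[H\log H]-\mathbb E_RH\log\mathbb E_RH$. Concavity of the logarithm and the same change of measure give

$$
L^K-L_\times^{K,J}\le\mathbb E\sum_ka_k\log\bar U^\times_{n,k},\qquad
\mathbb E[\log\bar U_n^\times|x]=\mathrm{Ent}(\bar U_n^\times).
$$

Let $\mathrm{Ent}_e$ denote the entropy over $z_e^{0:J}$, with the other blocks held fixed. For a nonnegative integrable function $H$ of independent blocks, $\mathrm{Ent}(H)\le\sum_e\mathbb E_R\mathrm{Ent}_e(H)$, and each $\mathrm{Ent}_e$ is convex (Boucheron et al., 2013, Chapter 4).

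**Step 3.** For each $e$, the variable $\bar U_n^\times$ is an average of identically distributed terms of the form

$$
H=\frac{\pi_x(z_{-e})}{R_x(z_{-e})}\,\bar u,\qquad
\bar u=\frac1n\sum_{j=0}^J\frac{\pi_x(z_e^j|z_{-e})}{R_{x,e}(z_e^j)} .
$$

Given $z_{-e}$, the variable $\bar u$ has mean $1$ and second moment $1+\chi_e^2/n$. Jensen's inequality under the $\bar u$-weighted law bounds the conditional mean of $\bar u\log\bar u$ by $\log(1+\chi_e^2/n)$. By convexity and homogeneity of $\mathrm{Ent}_e$,

$$
\mathbb E_R\mathrm{Ent}_e(\bar U_n^\times)\le\mathbb E_R\mathrm{Ent}_e(H)\le\mathbb E_{z_{-e}\sim\pi_x}\log\Bigl(1+\frac{\chi_e^2(x,z_{-e})}n\Bigr).
$$

Summing over $e$ and substituting into Step 2 completes the proof. ∎
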